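# A note on the worst-case gap between on/off formulations for the resource-constrained project scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artigues showed that his on/off formulation (OODDT) for the resource-constrained project scheduling problem has a stronger linear programming (LP) relaxation than the earlier on/off formulation (KF). We determine how much stronger it can be, for positive integer durations and longest-path time windows. If the relaxation of (KF) is feasible with horizon $T$, then that of (OODDT) is feasible with horizon $T+\Delta$ once the capacities are multiplied by $\Phi(T/(\Delta+1))$. Here $\Phi$ interpolates $\log_2(1+x)$ linearly between the points $x=0,1,3,7,\dots$ For $0\le\Delta<T$, this factor is optimal up to an additive term $12/(\Delta+1)$, already with one resource. The worst-case ratio is exactly $2$ for the destructive makespan bounds, and exactly $n-1$ for the LP makespan bounds with $n\ge3$ activities. A logarithmic capacity gap remains with unit durations, where it also separates the classical aggregated and disaggregated formulations.

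## 1 Introduction

Time-indexed formulations for the resource-constrained project scheduling problem (RCPSP) are usually ranked by inclusion of their LP relaxations [3, 4, 8, 13]. Such a ranking does not say what is lost by using the weaker model. In this note we measure that loss.

An instance has $n$ activities with integer durations $p_i\ge1$, an acyclic set $E$ of precedence arcs and a set $\mathcal R$ of resources. Resource $k$ has capacity $R_k>0$, and activity $i$ uses $r_{ik}\in[0,R_k]$ units of it while in progress. We assume that some demand is positive. Activities cannot be interrupted. We write $C^*$ for the optimal makespan and $L$ for the length of a critical path.

A horizon $T\ge L$ consists of the periods $0,\dots,T-1$, and intervals of periods are intervals of integers. Time windows are always obtained from longest paths. Thus the earliest start time $ES_i$ is the largest total duration of a chain of predecessors of $i$, and the latest completion time $LC_i$ is $T$ minus the largest total duration of a chain of successors. With $EC_i=ES_i+p_i$ and $LS_i=LC_i-p_i$, we have

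$$ES_j\ge ES_i+p_i,\qquad LS_j\ge LS_i+p_i\qquad\forall(i,j)\in E. \tag{1}$$

An integer vector $S$ of start times is *time-feasible* if $ES\le S\le LS$ and $S_j\ge S_i+p_i$ for all $(i,j)\in E$.

We use three measures of the strength of a formulation F.

- The *capacity bound* $\rho_F(T)$ is the least $\rho$ for which the relaxation of F is feasible with horizon $T$ and capacities $\rho R_k$.
- The *destructive bound* $d_F$, in the sense of Klein and Scholl [11], is the least $T\ge L$ with $\rho_F(T)\le1$.
- The *LP makespan bound* $z_F(T)$ is defined for $T\ge C^*$. Append an activity $n+1$ with unit duration and no demand, add an arc to it from every other activity, and use horizon $T+1$. The other windows do not change. Then $z_F(T)$ is the least fractional start time of $n+1$ in the relaxation.

The closest earlier result is Theorem 1 of Artigues [3], which states that (OODDT) is stronger than (KF). It is an inclusion, shown to be strict by a fractional point for a single activity. The journal version [4] classifies further formulations in the same way. Worst-case studies such as those of Gafarov, Lazarev and Werner [10] and of Bazzi and Norouzi-Fard [6] compare a relaxation with the integer optimum. To our knowledge, the worst-case ratios between the relaxations considered here were not known.

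Section 2 recalls the formulations. In Section 3 we determine the gap between (KF) and (OODDT) for the three measures. Section 4 deals with unit durations and with other formulations, and Section 5 concludes.

## 2 Known results on on/off formulations

The variable $\mu_{it}$ indicates that activity $i$ is in progress in period $t$. We only write LP relaxations. All those considered here satisfy

$$\sum_i r_{ik}\mu_{it}\le R_k\qquad\forall t,\ \forall k\in\mathcal R, \tag{2}$$

$$\sum_t\mu_{it}=p_i,\qquad 0\le\mu_{it}\le1,\qquad \mu_{it}=0\ \text{ for } t\notin[ES_i,LC_i)\qquad\forall i. \tag{3}$$

We call (2–3) the *window relaxation* (W). It allows preemption, and it sees the arcs only through the windows.

Formulation (KF) goes back to Kaplan. We use the version of Demeulemeester and Herroelen [9], as corrected in [3]. It adds to (W) the constraints

$$p_i(\mu_{it}-\mu_{i,t+1})-\sum_{s=t-p_i+1}^{t-1}\mu_{is}\le1\qquad\forall i,\ ES_i\le t\le LC_i-2, \tag{4}$$

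$$\mu_{jt}\le\mu_{i,t-p_i}\qquad\forall(i,j)\in E,\ t\le EC_i+p_i-1, \tag{5}$$

$$\mu_{jt}\le\sum_{s=EC_i-1}^{t-p_i}\mu_{is}\qquad\forall(i,j)\in E,\ t\ge EC_i+p_i. \tag{6}$$

Klein's variant, also discussed in [3], expresses precedence by

$$p_i\mu_{jt}\le\sum_{s<t}\mu_{is}\qquad\forall(i,j)\in E,\ ES_j\le t\le LC_i-1. \tag{7}$$

Our upper bounds use only the constraints of (W), and our solutions of (KF) also satisfy (7). Hence every result on (KF) below remains true if (7) replaces or supplements (5–6).

Formulation (OODDT), written OO in subscripts, consists of (2) and

$$\mu_{it}=\xi_{it}-\xi_{i,t-p_i}\qquad\forall i,\ \forall t, \tag{8}$$

$$\xi_{it}\ge\xi_{i,t-1},\qquad \xi_{it}=0\ \text{ for } t<ES_i,\qquad \xi_{it}=1\ \text{ for } t\ge LS_i, \tag{9}$$

$$\xi_{jt}\le\xi_{i,t-p_i}\qquad\forall(i,j)\in E,\ \forall t. \tag{10}$$

In [3] the step variables are eliminated through $\xi_{it}=\sum_{a\ge0}\mu_{i,t-ap_i}$. In terms of $x_{it}=\xi_{it}-\xi_{i,t-1}$, the same system is the disaggregated formulation (DDT) of Christofides et al. [8].

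The theorem of [3] gives $\rho_{KF}\le\rho_{OO}$, $d_{KF}\le d_{OO}$ and $z_{KF}\le z_{OO}$. We also need the known integrality of (9–10), see [13], in the following form.

**Lemma 1.** *A matrix $\mu$ satisfies (8–10) for some $\xi$ if and only if there is a random time-feasible $S$ with $\mu_{it}=\Pr(S_i\le t<S_i+p_i)$ for all $i,t$.*

*Proof.* Given $S$, take $\xi_{it}=\Pr(S_i\le t)$. Given $\xi$, draw one $U$ uniformly in $(0,1]$ and take $S_i=\min\{t:\xi_{it}\ge U\}$ for all $i$. $\square$

Constraints (4) hold for every convex combination of uninterrupted executions of an activity. For the precedence constraints we use the following test.

**Lemma 2.** *Let $\mu$ satisfy (3), let $(i,j)\in E$ and let $t$ be a period. Constraints (5–7) hold for $(i,j,t)$ in each of the following cases:*

*(i) $\mu_{jt}\le\mu_{is}$ for all $s\in[ES_i,EC_i)$;*

*(ii) $p_i=1$ and $\mu_{jt}\le\sum_{s<t}\mu_{is}$.*

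*Proof.* We may assume $\mu_{jt}>0$, so that $t\ge EC_i$. In case (i), the right-hand side of whichever of (5) and (6) applies contains a term $\mu_{is}$ with $s\in[ES_i,EC_i)$. The right-hand side of (7) contains all $p_i$ such terms. In case (ii), each applicable constraint is the assumed inequality. $\square$

## 3 The gap between the two on/off formulations

Define

$$\Phi(x)=m-1+\frac{x+1}{2^m}\qquad\text{for } 2^m-1\le x\le2^{m+1}-1,\quad m=0,1,2,\dots$$

This function is increasing and concave. It satisfies $\Phi(x)\le x$, $\Phi(2x+1)=\Phi(x)+1$ and $\Phi(x)\le\log_2(1+x)$.

### 3.1 Start times from a random grid

We construct a solution of (8–10) from the windows alone. Spreading each job over its own window, regardless of the other jobs, is the idea of the average rate rule of Yao, Demers and Shenker [15]. To obtain the optimal factor we use a non-uniform spread. It comes from randomly shifted nested grids, a standard device (see e.g. [5]).

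Fix integers $T\ge L$ and $\Delta\ge0$, and put $D=\Delta+1$. In this subsection $LS_i$ and $LC_i$ refer to horizon $T$. Choose $J$ with $2^JD\ge T+\Delta$, draw an integer $\omega$ uniformly in $[0,2^JD)$, and let

$$\Gamma_l=\omega+2^lD\,\mathbb Z,\qquad l=0,\dots,J.$$

Let $I=[a,b]$ have between $D$ and $2^JD$ elements. It meets $\Gamma_0$. The coarsest grid $\Gamma_l$ that meets $I$ does so in exactly one point. For $l=J$ this follows from the length of $I$. For $l<J$ it holds because one of any two consecutive points of $\Gamma_l$ lies in $\Gamma_{l+1}$. We denote this point by $\sigma(I)$.

The map $\sigma$ is monotone:

$$a\le a',\quad b\le b'\quad\Longrightarrow\quad\sigma([a,b])\le\sigma([a',b']). \tag{11}$$

Otherwise the two points would be distinct and would lie in both intervals. Both would belong to the finer of the two selecting grids, contradicting uniqueness.

For $y\ge0$, let $g(y)=1/(2^lD)$, where $l\ge0$ is the least integer with $2^lD>y$. The function $g$ is nonincreasing. A point $t\in I$ equals $\sigma(I)$ exactly when it is the only point of some grid in $I$. This happens exactly when $t\in\Gamma_l$ for the least $l$ with $2^lD>\max(t-a,b-t)$. Hence

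$$\Pr(\sigma(I)=t)=g\big(\max(t-a,b-t)\big)\qquad\forall t\in I. \tag{12}$$

In particular, $\sigma(I+p)$ and $\sigma(I)+p$ have the same distribution for every integer $p$.

We now set $I_i=[ES_i,LS_i+\Delta]$ and

$$\bar x_{it}=\Pr(\sigma(I_i)=t),\qquad \bar\xi_{it}=\Pr(\sigma(I_i)\le t),\qquad \bar\mu_{it}=\sum_{u=0}^{p_i-1}\bar x_{i,t-u}.$$

**Lemma 3.** *The pair $(\bar\mu,\bar\xi)$ satisfies (8–10) for horizon $T+\Delta$. Moreover, with $G(y)=g(\max(y,\Delta-y))$, every $\mu$ that satisfies (3) for horizon $T$ verifies*

$$\bar\mu_{it}\le\sum_{s=0}^{T-1}G(t-s)\,\mu_{is}\qquad\forall i,\ \forall t. \tag{13}$$

*Proof.* Constraints (8–9) hold by construction. For $(i,j)\in E$, relations (1) and (11) give $\sigma(I_i+p_i)\le\sigma(I_j)$. Therefore

$$\bar\xi_{jt}\le\Pr(\sigma(I_i+p_i)\le t)=\bar\xi_{i,t-p_i},$$

which is (10).

To prove (13), we cut row $i$ of $\mu$ into $p_i$ consecutive pieces of mass one. Let $M(s)=\sum_{s'\le s}\mu_{is'}$. For $u=0,\dots,p_i-1$, let $\nu_{us}$ be the length of the intersection of the real segments $[M(s-1),M(s)]$ and $[u,u+1]$. Then $\sum_s\nu_{us}=1$ and $\sum_u\nu_{us}=\mu_{is}$.

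Suppose that $\nu_{us}>0$. Since all entries of $\mu$ are at most one,

$$u<M(s)\le s-ES_i+1,\qquad p_i-u-1<p_i-M(s-1)\le LC_i-s.$$

Thus $ES_i\le s-u\le LS_i$. It follows that

$$(t-u)-ES_i\ge t-s,\qquad LS_i+\Delta-(t-u)\ge\Delta-(t-s).$$

If $t-u\in I_i$, then (12) gives $\bar x_{i,t-u}\le G(t-s)$. Otherwise $\bar x_{i,t-u}=0$, and the same inequality holds. Consequently

$$\bar\mu_{it}=\sum_u\sum_s\nu_{us}\,\bar x_{i,t-u}\le\sum_sG(t-s)\sum_u\nu_{us}=\sum_sG(t-s)\,\mu_{is}.\qquad\square$$

### 3.2 Worst-case ratios

**Theorem 1.** *Consider instances with positive integer durations and longest-path time windows.*

*(a) For every instance and all integers $T\ge L$ and $\Delta\ge0$,*

$$\rho_{OO}(T+\Delta)\le\Phi\Big(\frac T{\Delta+1}\Big)\rho_W(T)\le\Phi\Big(\frac T{\Delta+1}\Big)\rho_{KF}(T).$$

*(b) For all integers $0\le\Delta<T$, some instance with one resource and $L\le T$ satisfies*

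$$\rho_{OO}(T+\Delta)\ge\Big(\Phi\Big(\frac T{\Delta+1}\Big)-\frac{12}{\Delta+1}\Big)\rho_{KF}(T).$$

*(c) Every instance satisfies $d_{OO}\le2d_W-1\le2d_{KF}-1$. For every $T\ge2$, some instance with one resource has $d_{KF}=T$ and $d_{OO}=2T-2$.*

*(d) If $n\ge3$ and $T\ge C^*$, then $z_{OO}(T)\le(n-1)\,z_{KF}(T)$. For each $n\ge3$, the ratio $n-1$ is approached by instances with one resource, $T=C^*+1$ and $z_{OO}(T)=C^*$.*

For $\Delta=0$, parts (a) and (b) show that the worst ratio of the capacity bounds is $\log_2T-O(1)$. For fixed $0<\varepsilon<1$ and $\Delta=\lfloor\varepsilon T\rfloor$, they show that the supremum of $\rho_{OO}(T+\Delta)/\rho_{KF}(T)$ over all instances and horizons is exactly $\Phi(1/\varepsilon)$.

*Proof of (a).* Let $\mu$ be feasible for (W) with capacities $\rho R_k$. By (13),

$$\sum_ir_{ik}\bar\mu_{it}\le\rho R_k\sum_{s=0}^{T-1}G(t-s).$$

Exactly $(2^{l+1}-1)D$ integers $y$ satisfy $\max(y,\Delta-y)<2^lD$. Hence, for each $l\ge0$, the function $G$ takes the value $1/(2^lD)$ at exactly $2^lD$ integers. Choose $m$ with $(2^m-1)D\le T\le(2^{m+1}-1)D$. The $T$ largest values of $G$ sum to

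$$m+\frac{T-(2^m-1)D}{2^mD}=\Phi(T/D).$$

By Lemma 3, $\bar\mu$ is therefore feasible for (OODDT) with horizon $T+\Delta$ and capacities $\Phi(T/D)\rho R_k$. The second inequality holds because (KF) contains the constraints of (W).

*Proof of (b).* We use nested activities whose durations double. This pattern is known from the study of the price of preemption, see Alon, Azar and Berlin [1]. Here it must also pass the non-preemption constraints (4) and reach the non-integer values of $\Phi$. Put $D=\Delta+1$ and assume first that $D\ge5$.

*The instance.* Since $T\ge D$, there is an integer $m\ge1$ with

$$2^m(D+1)\le T+D+2<2^{m+1}(D+1).$$

Let $B_0=\lfloor(T+D+2)/2^m\rfloor-1$, so that $D\le B_0\le2D$. Set $B=B_0$ if $B_0\ge D+6$, and $B=D$ otherwise. Let $\varphi=(B-D)/(D+1)\in[0,1)$.

The resource has capacity $1$. There are *core* activities $0,\dots,m$ with durations

$$p_0=D,\qquad p_1=B,\qquad p_i=2p_{i-1}+1\quad(2\le i\le m).$$

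Activity $0$ has demand $\varphi$, and the other core activities have demand $1$. Multiplying the demands and the capacity by $D+1$ would make them integers.

Since $2p_m+2=2^m(B+1)\le T+D+2$, the time $\tau=T+D-p_m$ is at least $p_m$. We attach to each core activity $i$ the following activities, which have no demand.

- If $\tau>p_i$, it is preceded by a *head* of duration $\tau-p_i$.
- If $p_i<p_m$, it is followed by a *buffer* of duration $1$, which is followed by a *tail* of duration $p_m-p_i-1$.

Each difference $h_i=p_i-p_{i-1}$ is either $0$ or at least $6$, so the tails have positive duration. The chain through $i$ has length $T+D-p_i\le T$. For horizon $T$, the window of core activity $i$ is

$$W_i=[\tau-p_i,\ \tau+p_i-D).$$

Thus $W_i$ extends $W_{i-1}$ by $h_i$ periods on each side.

*The relaxation of (OODDT).* For horizon $T+\Delta$, every core activity has earliest completion time $\tau$ and latest start time $\tau-1$. All core activities are therefore in progress in period $\tau-1$ in every time-feasible schedule. Lemma 1 gives

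$$\rho_{OO}(T+\Delta)\ge m+\varphi. \tag{14}$$

*A solution of (KF) for horizon $T$.* Heads run without interruption from their earliest start times, and tails from their latest start times. A core activity of duration $D$ fills its window, and its buffer, if any, runs in period $\tau$.

Any other core activity $i$ has $i\ge1$ and $h_i\ge6$. Put $\varphi_1=\varphi$ and $\varphi_i=1$ for $i\ge2$. Along $W_i$, let $\mu_{it}$ take the values

$$\underbrace{1,\dots,1}_{h_i-2},\quad 1-\frac{\varphi_i}3,\quad 1-\frac{2\varphi_i}3,\quad\underbrace{1-\varphi_i,\dots,1-\varphi_i}_{\text{on }W_{i-1}},\quad\underbrace{1,\dots,1}_{h_i}.$$

Its buffer, if any, takes the value $1/3$ in periods $\tau,\tau+1,\tau+2$. These lie in the buffer's window $[\tau,\tau+p_i-D]$.

The displayed values sum to $2h_i-1=p_i$ if $i\ge2$, and to $2h_1+D-\varphi(D+1)=B$ if $i=1$. So (3) holds.

The load on $W_0$ is $\varphi+(1-\varphi)=1$. On $W_i\setminus W_{i-1}$, only activity $i$ uses the resource. So (2) holds.

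Constraints (4) need checking only at the three decreases of the displayed sequence, each of size $\varphi_i/3$. At each of them, the sum in (4) contains at least $h_i-3$ ones. Moreover $p_i\varphi_i\le2h_i$, because $p_i=2h_i-1$ for $i\ge2$ and $p_1\varphi_1=Bh_1/(D+1)$. The left-hand side of (4) is thus at most $2h_i/3-(h_i-3)\le1$.

Lemma 2(i) covers the arcs leaving heads and core activities of duration $D$. Lemma 2(ii) covers the arcs leaving buffers. It remains to consider an arc from another core activity $i$ to its buffer, with $t\in\{\tau,\tau+1,\tau+2\}$. Here (5) applies, and $\mu_{i,t-p_i}=1$ because $t-p_i$ is one of the first three periods of $W_i$. Constraint (7) holds because

$$\sum_{s<\tau}\mu_{is}=p_i-h_i=p_{i-1}\ge p_i/3.$$

Hence $\rho_{KF}(T)\le1$.

*The ratio.* Put $x'=(T+1)/(D+1)$, so that $2^m-1\le x'<2^{m+1}-1$. From $B\ge B_0-5$ and $B_0>(T+D+2)/2^m-2$ we obtain

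$$m+\varphi>\Phi(x')-\frac6{D+1}.$$

By concavity,

$$\Phi(T/D)-\Phi(x')\le\frac{T-D}{2^mD(D+1)}<\frac2D.$$

Together with (14), this proves (b) for $D\ge5$, with $8$ in place of $12$.

Now let $D\le4$. If $T\le4$, the factor in (b) is negative and there is nothing to prove. Otherwise we take the instance built for $D=5$. Since $\rho_{OO}$ does not increase with the horizon and $\Phi(2x)\le\Phi(x)+1$,

$$\rho_{OO}(T+\Delta)\ge\Phi(T/5)-\frac85\ge\Phi(T/D)-\Big\lceil\log_2\frac5D\Big\rceil-\frac85\ge\Phi(T/D)-\frac{12}D.$$

*Proof of (c).* Apply (a) with $T=d_W$ and $\Delta=T-1$, and note that $\Phi(1)=1$.

For the example, take two activities of duration $T-1$ and demand $T$, no arc, and capacity $2T-2$. With horizon $T$, the constant solution $\mu_{it}=(T-1)/T$ is feasible for (KF). It saturates the resource in every period, so no shorter horizon is feasible and $d_{KF}=T$.

For a horizon of at most $2T-3$, both activities are in progress in period $T-2$ in every time-feasible schedule. The resulting load $2T$ exceeds the capacity. Running the activities one after the other takes $2T-2$ periods. By Lemma 1, $d_{OO}=2T-2$.

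*Proof of (d).* The window of activity $n+1$ gives $z_{KF}(T)\ge L$. Suppose that two of the $n$ activities are joined by an arc, or that $E$ is empty and two activities can run together. These two activities then need at most $L$ periods in total, and each other activity needs at most $L$. Hence $z_{OO}(T)\le C^*\le(n-1)L$.

In the remaining case $E$ is empty and $\sum_ip_i=C^*\le T$. Average the $n$ serial schedules given by the cyclic rotations of one order of the activities. For $c=1,\dots,n$, each activity is completed by time $\min(cL,T)$ in at least $c$ of these schedules. Giving weight $1/n$ to each of these $n$ times as the start time of $n+1$ therefore satisfies (10). Thus

$$z_{OO}(T)\le\frac{n+1}2L\le(n-1)L.$$

For the example, let $N=n-1\ge2$ and let $P$ be a positive multiple of $N$. Activities $1,\dots,N$ have duration $P$ and precede activity $n$, which has duration $N$. The capacity and all demands equal $1$. Then $C^*=NP+N$. With $T=C^*+1$, each activity $i\le N$ has window $[0,NP+1)$.

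There are $P+1$ periods in $[0,T)$ congruent to $N-1$ modulo $N$. An uninterrupted execution of an activity $i\le n$ covers exactly $p_i/N$ of them, and $\sum_{i\le n}p_i/N=P+1$. By Lemma 1, every solution of the relaxation of (OODDT) saturates all these periods. The last of them is $C^*-1\ge NP+1$, where only activity $n$ can use the resource. Thus $\mu_{n,C^*-1}=1$, and $z_{OO}(T)=C^*$.

For (KF), take the following nonzero values:

$$\mu_{nt}=\begin{cases}1/N,&t\in[P,P+N),\\ 1-1/N,&t\in[NP+1,T),\end{cases}$$

$$\mu_{it}=\frac{1-\mu_{nt}}N\quad(i\le N,\ 0\le t\le NP),\qquad \mu_{n+1,t}=\frac1N\quad(P+N\le t<P+2N).$$

Constraints (2–3) hold. Rows $n$ and $n+1$ are convex combinations of uninterrupted executions. Inside its window, a row $i\le N$ decreases only at $t=P-1$, where (4) reads $P/N^2-(P-1)/N\le1$. So (4) holds.

Lemma 2(i) covers all precedence constraints except those for an arc $(i,n)$ and a period $t\ge NP+1$. For these, only (6) applies. Its sum contains the $(N-2)P+3\ge N$ terms with $s\in[P-1,(N-1)P+1]$, and each of them is at least $(1-1/N)/N$. So (6) holds too.

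We conclude that $z_{KF}(T)<P+2N$. The ratio therefore exceeds $(NP+N)/(P+2N)$, which tends to $n-1$ as $P$ grows. $\square$

## 4 Unit durations and other discrete-time formulations

The instances of Theorem 1(b) exploit the weakness of (4). With unit durations these constraints are redundant, so any gap must come from the precedence constraints. We show that these alone can produce asymptotically the same gap, if the number of resources may grow.

We also consider the aggregated formulation (DT) of Pritsker, Watters and Wolfe [14]. It is obtained from (OODDT) by replacing (10) with

$$\sum_tt\,x_{jt}-\sum_tt\,x_{it}\ge p_i\qquad\forall(i,j)\in E. \tag{15}$$

Its relaxation satisfies (W), so the upper bounds of Theorem 1 also hold with (DT) in place of (KF). Let (KF+DT) denote the formulation with the constraints of both.

**Theorem 2.** *Let $T\ge2$ and $1\le K\le T$ be integers such that*

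$$\Lambda=\tfrac12\log_2(KT)-2\log_2\lceil\log_2T\rceil-11>0.$$

*There is an instance with $L\le T$, unit durations, at most $K$ resources of unit capacity and 0–1 demands for which*

$$\rho_{OO}(T)\ge\Lambda\,\rho_{KF}(T)\qquad\text{and}\qquad\rho_{OO}(T)\ge\frac\Lambda2\,\rho_{KF+DT}(T).$$

*Proof.* Put

$$\lambda=\lceil\log_2T\rceil^2,\qquad m=\Big\lfloor\log_2\frac{\sqrt{KT}}{2\lambda}\Big\rfloor,\qquad w_l=2^l\lambda\quad(1\le l\le m).$$

Then $m>\Lambda+9$, $m^2\le\lambda$ and $2w_m\le\sqrt{KT}\le T$.

*The instance.* There are $K'=\min(K,4w_m)$ resources $k=0,\dots,K'-1$. The *centres* of resource $k$ are the periods of $[0,T)$ congruent to $k$ modulo $4w_m$. Distinct resources have distinct centres. The set $Q$ of all centres satisfies $|Q|\ge K'T/(4w_m)\ge w_m$.

The project consists of $m$ disjoint networks. Network $l$ has layers $a=0,\dots,T-2w_l$. Each layer contains one activity for each resource, and all its activities precede all those of the next layer. An activity in layer $a$ thus has window $[a,a+2w_l)$.

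The activity associated with resource $k$ uses one unit of $k$ if its window contains a centre of $k$. This centre is then unique, and we call it the centre of the activity. There are no other demands.

*The relaxation of (OODDT).* In a time-feasible schedule, the $T-2w_l+1$ layers of network $l$ occupy disjoint sets of periods. At most $2w_l-1$ layers can occupy more than one period. Hence all but fewer than $4w_l$ periods contain a whole layer of this network.

If such a period is a centre of $k$, it belongs to the window of that layer, so the layer uses one unit of $k$ there. Add up, over all centres, the load of the corresponding resource. The total is at least

$$\sum_{l=1}^m(|Q|-4w_l)\ge m|Q|-8w_m\ge(m-8)|Q|.$$

By Lemma 1, $\rho_{OO}(T)\ge m-8$.

*Fractional solutions.* Let $\delta=1/(2\lambda)$. For an activity in layer $a$ of network $l$, we choose a set $O\subseteq[0,2w_l)$ of $2\lambda$ offsets with $0\in O$. We give the activity the value $\delta$ on $a+O$. Any such choice satisfies (3–4), and it satisfies (5–7) by Lemma 2(i).

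The activities with centre $c$ have their windows inside $(c-2w_m,c+2w_m)$. These intervals are disjoint for the different centres of one resource, so we may bound the load for one centre $c$ at a time. An activity with this centre is determined by $l$ and $e=c-a\in[0,2w_l)$.

For (KF), we take

$$O=\begin{cases}[0,2\lambda),&\text{if } e\ge w_l\text{ or there is no centre},\\ \{0\}\cup[2w_l-2\lambda+1,\,2w_l),&\text{otherwise}.\end{cases}$$

The ranges $[w_l,2w_l)$ are disjoint, so the activities of the first kind with centre $c$ have distinct earliest start times. They use only periods before $c$, and at most $2\lambda$ of them use any one period.

For the second kind, the last period of the window lies at distance $2w_l-1-e\in[w_l,2w_l)$ after $c$. These last periods are distinct too. So the nonzero offsets use only periods after $c$, at most $2\lambda$ times each.

The offsets $0$ of the second kind add at most one use per network in any period. Hence $\rho_{KF}(T)\le1+m\delta$.

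For (KF+DT), we take

$$O=\begin{cases}[0,\lambda)\cup[2w_l-\lambda,\,2w_l),&\text{if } e\in[w_l/2,\,3w_l/2)\text{ or there is no centre},\\ \{0,\,2w_l-1\}\cup[w_l-\lambda+1,\,w_l+\lambda-1),&\text{otherwise}.\end{cases}$$

Both sets are symmetric in $[0,2w_l)$. Every activity in layer $a$ therefore has mean start time $a+w_l-\frac12$, and (15) holds. We count the uses of a period by the activities with centre $c$.

- An integer belongs to at most two of the ranges $[w_l/2,3w_l/2)$. So the initial blocks of the first kind use each period at most $2\lambda$ times, and they lie before $c$. Symmetrically, the final blocks use each period at most $2\lambda$ times and lie after $c$.
- For the second kind, $a+w_l-c$ belongs to $(-w_l,-w_l/2]\cup(w_l/2,w_l]$. These sets are disjoint for different $l$. So the middle blocks have distinct positions and use each period at most $2\lambda$ times.
- The offsets $0$ and $2w_l-1$ of the second kind add at most $2m$ uses per period.

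Hence $\rho_{KF+DT}(T)\le2(1+m\delta)$. Both claims now follow from

$$\frac{m-8}{1+m\delta}\ge m-8-m^2\delta\ge m-\frac{17}2>\Lambda.\qquad\square$$

Taking $K=T$, we see that the worst ratio $\rho_{OO}(T)/\rho_{KF}(T)$ is $(1-o(1))\log_2T$ even with unit durations. Since (OODDT) and (DDT) are equivalent, the worst ratio $\rho_{DDT}(T)/\rho_{DT}(T)$ lies between $(\frac12-o(1))\log_2T$ and $\log_2(T+1)$. Taking $K=1$, we see that both ratios remain $\Theta(\log T)$ with unit durations and a single resource.

Time-indexed models are also often strengthened by valid inequalities on the activities in progress in one period, see e.g. [2]. An inequality $\sum_ia_i\mu_{it}\le b$ with $a\ge0$, imposed in every period, acts as one more resource. So Theorem 1(a) and the upper bound in Theorem 1(c) persist when the same such inequalities are added to (OODDT) and to (W). This includes a complete description of the convex hull of the feasible subsets of Mingozzi et al. [12]. With that description, (W) becomes a preemptive relaxation of the type used by Brucker and Knust [7]. Adding (8–10) to it can at most double its destructive bound.

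## 5 Concluding remarks

For positive integer durations and longest-path windows, we have replaced the inclusion between the relaxations of (OODDT) and (KF) by worst-case ratios. The LP makespan bound of (KF) can be smaller by a factor approaching $n-1$, even when that of (OODDT) is exact. Its destructive bound, however, is always more than half that of (OODDT). The function $\Phi$ gives the extra capacity needed when the horizon is extended by a smaller amount.

Some constants remain open. For $\Delta=0$, the capacity ratio is determined only up to an additive constant. We have not determined the leading constant for (DT), nor that for (KF) with unit durations and a fixed number of resources. Our results concern relaxations and do not predict the running time of an integer programming solver.

## References

[1] Alon N, Azar Y, Berlin M (2018) The price of bounded preemption. Proceedings of SPAA 2018, doi:10.1145/3210377.3210407

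[2] Araujo JAS, Santos HG, Gendron B, Jena SD, Brito SS, Souza DS (2019) Strong bounds for resource constrained project scheduling: preprocessing and cutting planes. arXiv:1909.02737

[3] Artigues C (2013) A note on time-indexed formulations for the resource-constrained project scheduling problem. Report hal-00833321

[4] Artigues C (2017) On the strength of time-indexed formulations for the resource-constrained project scheduling problem. Oper Res Lett 45:154–159

[5] Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J ACM 45:753–782

[6] Bazzi A, Norouzi-Fard A (2015) Towards tight lower bounds for scheduling problems. arXiv:1507.01906

[7] Brucker P, Knust S (2000) A linear programming and constraint propagation-based lower bound for the RCPSP. Eur J Oper Res 127:355–362

[8] Christofides N, Alvarez-Valdés R, Tamarit J (1987) Project scheduling with resource constraints: a branch and bound approach. Eur J Oper Res 29:262–273

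[9] Demeulemeester E, Herroelen W (2002) Project scheduling: a research handbook. Kluwer Academic Publishers

[10] Gafarov ER, Lazarev AA, Werner F (2010) On lower and upper bounds for the resource-constrained project scheduling problem. Preprint 10-08, Otto-von-Guericke-Universität Magdeburg

[11] Klein R, Scholl A (1999) Computing lower bounds by destructive improvement: an application to resource-constrained project scheduling. Eur J Oper Res 112:322–346

[12] Mingozzi A, Maniezzo V, Ricciardelli S, Bianco L (1998) An exact algorithm for the resource-constrained project scheduling problem based on a new mathematical formulation. Manage Sci 44:714–729

[13] Möhring RH, Schulz AS, Stork F, Uetz M (2001) On project scheduling with irregular starting time costs. Oper Res Lett 28:149–154

[14] Pritsker A, Watters L, Wolfe P (1969) Multi-project scheduling with limited resources: a zero-one programming approach. Manage Sci 16:93–108

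[15] Yao F, Demers A, Shenker S (1995) A scheduling model for reduced CPU energy. Proceedings of FOCS 1995, 374–382
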